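# Corners, Kernels, and Classification Without Calibration

Claude

*Autonomous unpublished manuscript*

A convex surrogate for the 0–1 loss that has a corner at the origin is not classification-calibrated, so some sequences that minimize the surrogate risk miss the Bayes risk. We ask what happens to the sequence that is actually computed, the regularized empirical minimizer in a reproducing kernel Hilbert space. When the covariate has a density, the answer depends on the kernel, and smoothness is harmful. For analytic kernels, including the Gaussian, the sign of the minimizer oscillates so as to match a rescaled conditional probability. Its risk converges to an explicit limit that depends on the loss only through the two slopes at the corner. The same argument shows that the margin region of a support vector machine encodes the conditional probabilities. In contrast, there is a fixed, very rough kernel for which the Bayes risk is attained by every nonincreasing convex loss that is not minimized at the origin. Among multiresolution kernels, we characterize those with this property.

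KEY WORDS: Bayes-risk consistency; Convex surrogate; Maximum principle; Probability matching; Support vector machine.

## 1. INTRODUCTION

The theory of large-margin classification rests on a division of labor. The loss function determines what a procedure estimates, and the function space, provided that it is rich enough, determines only how quickly. This view lets us judge a loss by a calculation at a single covariate value, and it underlies the consistency theorems of Zhang (2004) and Steinwart (2005).

Bartlett, Jordan, and McAuliffe (2006) gave the calculation its definitive form. Let $R(f)$ be the misclassification risk of a discriminant $f$, let $R_\phi(f)=\mathbf E\phi(Yf(X))$, and mark optimal values by a star. They proved that $R_\phi(f_n)\to R_\phi^*$ always implies $R(f_n)\to R^*$ exactly when $\phi$ is classification-calibrated. For convex $\phi$, this means that $\phi'(0)$ exists and is negative. Their example 8, a decreasing and strictly convex loss, fails only because it has a corner at 0.

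This result concerns all minimizing sequences and all distributions, and its negative half is proved on a one-point space. In this article we ask a different question. *If the loss has a corner at 0 and the covariate is continuous, what risk does the empirical minimizer attain?*

Write $\theta(x)=\mathbf E(Y\mid X=x)$. A corner creates a *dead zone* $\{|\theta|<\tau\}$, where $\tau$ is determined by the two slopes. The population minimizer vanishes there, so the risk is decided by the sign of an estimation error that tends to 0. Excess risk bounds carry no information about this sign.

We show that the sign nevertheless obeys precise laws. For analytic kernels, provided that some of the distribution lies beyond the dead zone and none on its boundary,
$$R(\hat f_n)\to R^*+\frac12\,\mathbf E\Big[|\theta(X)|\Big(1-\frac{|\theta(X)|}{\tau}\Big)_+\Big].\tag{1}$$
The limit is the same for all such kernels and for a very wide range of tuning parameters. For sufficiently rough kernels, the same loss and the same regularization give $R(\hat f_n)\to R^*$. Thus calibration is not necessary for a kernel machine to be consistent for all distributions whose covariate has a density.

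Several lines of earlier work are related. Bartlett and Wegkamp (2008) introduced a corner at 0 deliberately, in order to abstain in the dead zone. Long and Servedio (2013) found that an uncalibrated loss can succeed on noiseless problems; we allow arbitrary noise. The fact that optimality conditions at a corner count the signs of residuals is classical in quantile regression (Koenker and Bassett 1978). The closest precursor of (1) is due to Steinwart (2004). He used analyticity to prove that the proportion of support vectors tends to $2R^*$ when the regularization vanishes sufficiently slowly. We obtain a local law at test points, and recover his limit with explicit tuning parameters and shrinking bandwidths.

Our consistency theorem uses an idea from the study of benign overfitting: narrow spikes in a kernel, or a long spectral tail, act as a regularizer (Bartlett, Long, Lugosi, and Tsigler 2020; Haas, Holzmüller, von Luxburg, and Steinwart 2023). In high dimensions this effect replaces the loss by a smoothed version (Shamir 2022; Zhou, Koehler, Sur, Sutherland, and Srebro 2022). In our setting the kernel and the dimension are fixed and the smoothing vanishes. The signal that it creates can be far smaller than the excess $\phi$-risk, and we detect it with a maximum principle.

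Section 2 describes the losses and the estimator. Section 3 establishes (1) and its analog for the hinge loss. Section 4 treats rough kernels, and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2. CONVEX LOSSES WITH A CORNER

### 2.1 Setup

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be iid in $\mathcal X\times\{\pm1\}$, where $\mathcal X=[0,1]^d$. Throughout, the marginal $P_X$ has a Lebesgue density $p$. No regularity is required of $p$ or of $\eta(x)=P(Y=1\mid X=x)$. Put $\theta=2\eta-1$, and let $\operatorname{sign}(\alpha)$ be 1 if $\alpha>0$ and $-1$ otherwise. Then
$$R(f)-R^*=\frac12\int\big(|\theta|-\theta\operatorname{sign}f\big)\,dP_X.\tag{2}$$

The symbol $\mathbf E$ denotes integration over $(X,Y)$ with the sample held fixed, and $\hat{\mathbf E}$ denotes a sample average. The symbols $\Pr$ and $o_P$ refer to the sample. Random functions $f_n$ converge to $f$ *in measure on* $A$ if $P_X\{x\in A:|f_n(x)-f(x)|>\epsilon\}=o_P(1)$ for every $\epsilon>0$.

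### 2.2 The Dead Zone

The following assumption is in force throughout.

*Assumption A.* The loss $\phi:\mathbb R\to[0,\infty)$ is convex and nonincreasing, and $\phi'(0+)<0$.

The last condition says only that 0 does not minimize $\phi$. If it fails, the estimator defined below is identically 0. Set
$$\beta_-=-\phi'(0-),\qquad\beta_+=-\phi'(0+),\qquad b=\frac{\beta_-+\beta_+}2,\qquad\tau=\frac{\beta_--\beta_+}{\beta_-+\beta_+}.$$
Thus $0\le\tau<1$, and $\phi$ is classification-calibrated if and only if $\tau=0$.

Let $C_\eta(\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha)$ and $H(\eta)=\inf_\alpha C_\eta(\alpha)$. The one-sided derivatives at the origin are
$$C_\eta'(0+)=b(\tau-\theta),\qquad C_\eta'(0-)=-b(\tau+\theta).\tag{3}$$
Hence 0 is the unique minimizer on the dead zone $Z=\{|\theta|<\tau\}$. The $\psi$-transform of Bartlett et al. (2006) vanishes exactly on $[-\tau,\tau]$, so their comparison theorem bounds the limiting excess risk of a minimizing sequence by $\tau$.

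*Example 1.* The loss $\phi(\alpha)=\max\{e^{-2\alpha},e^{-\alpha}\}$ is example 8 of Bartlett et al. (2006), and it has $\tau=1/3$. The double hinge $\max\{0,1-\alpha,1-a\alpha\}$, with $a>1$, has $\tau=(a-1)/(a+1)$.

### 2.3 The Estimator

Let $k$ be a bounded measurable kernel with reproducing kernel Hilbert space $\mathcal H$. In Section 3 both may depend on $n$. Define
$$\hat f_n=\arg\min_{f\in\mathcal H}\ \hat{\mathbf E}\phi(Yf(X))+\lambda_n\|f\|^2.$$
The subgradient condition provides numbers $\beta_i\in-\partial\phi(Y_i\hat f_n(X_i))$, all nonnegative, such that
$$\hat f_n=\gamma\sum_{i=1}^ns_i\,k(X_i,\cdot),\qquad s_i=Y_i\beta_i,\qquad\gamma=\frac1{2n\lambda_n}.\tag{4}$$
Comparison with $f=0$ shows that both terms of the objective are at most $\phi(0)$. Taking the inner product of (4) with any $g\in\mathcal H$ therefore gives
$$\Big|\frac1n\sum_{i=1}^ns_ig(X_i)\Big|\le2\sqrt{\phi(0)\lambda_n}\,\|g\|.\tag{5}$$
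So the coefficients $s_i$ must cancel locally. Smooth and rough kernels achieve this cancellation in different ways.

## 3. THE LIMITING RISK FOR ANALYTIC KERNELS

*Assumption B.* The loss, the spaces $\mathcal H_n$, and the parameters $\lambda_n$ satisfy the following conditions.

B.1. For some $K$, every subgradient of $\phi$ at $\alpha$ has magnitude at most $K(1+\phi(\alpha))$.

B.2. For every continuous $g$, there are $g_n\in\mathcal H_n$ with $g_n\to g$ uniformly and $\lambda_n\|g_n\|^2\to0$.

B.3. There are a bounded convex open set $\Omega\subset\mathbb C$ containing $[0,1]$ and a sequence $L_n=o(n^{1/d})$ such that each $f\in\mathcal H_n$ has a holomorphic extension to $\Omega^d$ bounded by $e^{L_n}\sqrt{\lambda_n}\|f\|$.

Condition B.1 holds for all Lipschitz losses and for the losses of Example 1. We verify the other two conditions for standard kernels in Section 3.1. Write $[\alpha]_B$ for $\alpha$ clipped to $[-B,B]$.

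**Theorem 1.** Suppose that Assumption B holds, that $\tau>0$, that $P_X(|\theta|=\tau)=0$, and that $P_X(|\theta|>\tau)>0$. Then for every bounded measurable $g$,
$$\int g\operatorname{sign}(\hat f_n)\,dP_X\to\int g\,[\theta/\tau]_1\,dP_X$$
in probability. In particular, (1) holds in probability.

Near a point $x$ of the dead zone, the classifier thus predicts $+1$ on a proportion $(1+\theta(x)/\tau)/2$ of the space. Although it is a deterministic function of the data, it performs like a randomized rule. Its limiting excess risk is at most $\tau/8$. As $\tau\uparrow1$, the limit in (1) tends to $\mathbf E[2\eta(1-\eta)]$, the asymptotic risk of the nearest-neighbor rule (Cover and Hart 1967).

The hinge loss is calibrated, but its population minimizer sits on the corner at margin 1, and the same oscillation takes place there.

**Theorem 2.** Let $\phi(\alpha)=(1-\alpha)_+$. Suppose that Assumption B holds, that $P_X(\theta=0)=0$, and that $\theta$ takes each sign with positive probability. Then for every bounded measurable $g$,
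$$\int g\,\mathbb 1\big[|\hat f_n|<1\big]\,dP_X\to\int g\,\frac{1-|\theta|}{1+|\theta|}\,dP_X$$
in probability. Moreover, the proportion of indices with $\beta_i>0$ converges to $2R^*$ in probability.

The limit of $\hat f_n(x)$ cannot be converted into a conditional probability (Zhang 2004; Bartlett and Tewari 2007). Theorem 2 shows that this information survives in the local density of the margin region.

The proofs use two lemmas. Call $(\hat f_n)$ *nondegenerate* if, for some $c>0$, we have $\max_{\mathcal X}\hat f_n-\min_{\mathcal X}\hat f_n\ge c$ with probability tending to 1. On that event $\hat f_n$ is a nonconstant analytic function, so its level sets are null. The first lemma is a law of large numbers that remains valid when $\hat f_n$ converges to a discontinuity of the function being averaged.

**Lemma 1.** Suppose that Assumption B holds. Let $h:\mathbb R\to\mathbb R$ be bounded and monotone, and let $g(x,y)$ be bounded and measurable. If $h$ is continuous or $(\hat f_n)$ is nondegenerate, then
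$$(\hat{\mathbf E}-\mathbf E)\big[g(X,Y)\,h(Y\hat f_n(X))\big]=o_P(1).$$

The second lemma locates $\hat f_n$ and transfers (5) to the population.

**Lemma 2.** Suppose that Assumption B holds.

1. For every closed half-line $I$,
$$P_X\Big\{x:\hat f_n(x)\in I,\ \inf_{\alpha\in I}C_{\eta(x)}(\alpha)>H(\eta(x))\Big\}=o_P(1).$$
2. Let $h_T(\alpha)=\min\{T,-\phi'(\alpha+)\}$, and suppose that $(\hat f_n)$ is nondegenerate. For every $\epsilon>0$ and all sufficiently large $T$, each measurable $g:\mathcal X\to[-1,1]$ satisfies
$$\big|\mathbf E\big[Yg(X)h_T(Y\hat f_n(X))\big]\big|\le\epsilon+o_P(1).$$

*Proof of Theorem 1.* By (3) and Lemma 2, part 1, $\hat f_n\to0$ in measure on $Z$. If $\theta(x)>\tau$, then $\inf_{\alpha\le t}C_{\eta(x)}(\alpha)>H(\eta(x))$ for all small $t\ge0$, and the case $\theta(x)<-\tau$ is symmetric. The same lemma therefore gives two further facts. First, $\operatorname{sign}\hat f_n\to\operatorname{sign}\theta$ in measure on $\{|\theta|>\tau\}$. Second, for some $t>0$, $\max|\hat f_n|>t$ with probability tending to 1.

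It remains to consider $g$ supported on $Z$, with $|g|\le1$, when $P_X(Z)>0$. In this case the preceding facts show that $(\hat f_n)$ is nondegenerate. For $T>\beta_-$,
$$h_T(\alpha)-b(1-\tau\operatorname{sign}\alpha)\to0\qquad\text{as }\alpha\to0,\ \alpha\ne0.$$
Because $h_T$ is bounded and the zero set of $\hat f_n$ is null,
$$\mathbf E\big[Yg(X)h_T(Y\hat f_n(X))\big]=b\int g\,(\theta-\tau\operatorname{sign}\hat f_n)\,dP_X+o_P(1).$$
The integral does not involve $T$, so it is $o_P(1)$ by Lemma 2, part 2. This proves the first assertion. Taking $g=\theta$ in that assertion and using (2) gives (1). ∎

*Proof of Theorem 2.* When $\theta>0$, the function $C_\eta$ is strictly decreasing on $(-\infty,1]$. By Lemma 2, part 1, $\hat f_n>1/2$ on $\{\theta>0\}$ outside a set of measure $o_P(1)$. Likewise $\hat f_n<-1/2$ on almost all of $\{\theta<0\}$ in this sense, so $(\hat f_n)$ is nondegenerate.

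For $T\ge1$ we have $h_T(\alpha)=\mathbb 1[\alpha<1]$. For bounded $g$ supported on $\{\theta>0\}$, part 2 of the lemma becomes
$$\int g\,\big(\eta\,\mathbb 1[|\hat f_n|<1]-(1-\eta)\big)\,dP_X=o_P(1).$$
Replacing $g$ by $g/\eta$, and arguing symmetrically on $\{\theta<0\}$, gives the first assertion.

The proportion of positive $\beta_i$ lies between $\hat{\mathbf E}\mathbb 1[Y\hat f_n<1]$ and $\hat{\mathbf E}\mathbb 1[Y\hat f_n\le1]$. By Lemma 1, both equal $\mathbf E\mathbb 1[Y\hat f_n<1]+o_P(1)$. The less likely label contributes $R^*+o_P(1)$ to this expectation. By the first assertion with $g=\max\{\eta,1-\eta\}$, so does the more likely label. ∎

### 3.1 Examples

*Example 2 (Stationary analytic kernels).* Let $k(x,x')=\int e^{i\omega\cdot(x-x')}m(\omega)\,d\omega$, where $m$ is even, positive, and continuous and has an exponential moment. The Cauchy–Schwarz inequality gives
$$|f(z)|^2\le\|f\|^2\int e^{-2\omega\cdot\operatorname{Im}z}m(\omega)\,d\omega.$$
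Functions with a continuous, compactly supported Fourier transform belong to $\mathcal H$ and are uniformly dense in the continuous functions on $\mathcal X$. Hence B.2 and B.3 hold whenever $\lambda_n\to0$ and $\log(1/\lambda_n)=o(n^{1/d})$. This includes every polynomial rate of decay.

*Example 3 (Gaussian kernel with shrinking bandwidth).* Let $k(x,x')=\exp(-|x-x'|^2/\sigma_n^2)$, with $\sigma_n$ bounded. The preceding integral is $\exp(4|\operatorname{Im}z|^2/\sigma_n^2)$, and each of the dense functions just described has squared norm $O(\sigma_n^{-d})$. Thus B.2 and B.3 hold if
$$\lambda_n\sigma_n^{-d}\to0,\qquad n\sigma_n^{2d}\to\infty,\qquad\log(1/\lambda_n)=o(n^{1/d}).$$

## 4. BAYES-RISK CONSISTENCY FOR ROUGH KERNELS

Let $\mathcal Q_0=\{\mathcal X\}$, and obtain the partition $\mathcal Q_{j+1}$ by halving each cell of $\mathcal Q_j$, cycling through the coordinates. Write $Q_j(x)$ for the cell of level $j$ that contains $x$. Given positive summable weights $w_j$, define
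$$k(x,x')=\sum_{j\ge0}w_j\,\mathbb 1[Q_j(x)=Q_j(x')],\qquad v_j=\sum_{l>j}w_l.\tag{6}$$
Multiresolution kernels of this kind underlie the pyramid match of Grauman and Darrell (2007). The space $\mathcal H$ contains the indicator of every cell. The tail $v_j$ serves as a modulus of continuity, and the more slowly it decays, the rougher the kernel is.

**Theorem 3.** Let $k$ be the kernel (6), and suppose that $\lambda_n\to0$ and $\inf_nn\lambda_n>0$.

1. If $w_j/v_j\to0$, then $R(\hat f_n)\to R^*$ in probability. Moreover, with $\mu_n=v_{\lfloor\log_2n\rfloor}/(2n\lambda_n)$,
$$\frac{\hat f_n}{\mu_n}\to\beta_+\operatorname{sign}(\theta)\,\frac{1+|\theta|}{1-|\theta|}\qquad\text{in measure on }\{0<|\theta|<\tau\}.$$
2. If $w_j/v_j\not\to0$ and $P_X(0<|\theta|<\tau)>0$, then $R(\hat f_n)$ does not converge to $R^*$ in probability.

Part 1 holds for every loss that satisfies Assumption A and every distribution whose covariate has a density. Of the two requirements for calibration, differentiability at 0 can thus be dropped, and only $\phi'(0+)<0$ remains. In the dead zone, where $\hat f_n$ tends to 0, its magnified value estimates the odds.

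The theorem does not work by changing the target. If $\phi$ is Lipschitz and $n\lambda_n\to\infty$, then the stability bound of Bousquet and Elisseeff (2002) shows that the mean gap between the population and empirical $\phi$-risks of $\hat f_n$ is $O(1/(n\lambda_n))$. The kernels of Example 2 and of (6) then both produce sequences whose $\phi$-risk tends to $R_\phi^*$.

To prove the theorem, let $N(Q)$ be the number of sample points in a cell $Q$, let $w_Q$ be the weight of its level, and put
$$S(Q)=\sum_{X_i\in Q}s_i,\qquad F(Q)=\gamma\sum_{A\supseteq Q}w_AS(A),$$
where $A$ ranges over cells. By (4), $\hat f_n(x)=\lim_jF(Q_j(x))$. If $Q\in\mathcal Q_j$ contains no sample point, then $\hat f_n=F(Q)$ on $Q$. If it contains $X_i$ alone, then
$$\hat f_n(X_i)=F(Q)+\gamma v_js_i.\tag{7}$$
Note that $\gamma$ is bounded, and that (5) gives $S(A)=o(n)$ for each fixed cell $A$. Reversing all labels changes the signs of $\hat f_n$, $S$, and $F$, so every statement below has a mirror image.

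The next lemma is a discrete maximum principle. It reflects the fact that inverses of strictly ultrametric matrices are Stieltjes matrices (Martínez, Michon, and San Martín 1994).

**Lemma 3.** Almost surely, for every cell $A$, every $t\in\mathbb R$, and every level $j$ at least that of $A$, both
$$\sum_{Q\in\mathcal Q_j,\,Q\subseteq A}S(Q)\,\mathbb 1[F(Q)\le t]\qquad\text{and}\qquad\sum_{X_i\in A}s_i\,\mathbb 1[\hat f_n(X_i)\le t]$$
are at most $S(A)\mathbb 1[F(A)\le t]$.

*Proof.* If $Q'$ is the parent of $Q$, then $F(Q)-F(Q')=\gamma w_QS(Q)$ has the sign of $S(Q)$. Hence $S(Q)\mathbb 1[F(Q)\le t]\le S(Q)\mathbb 1[F(Q')\le t]$. Summing over the two children of $Q'$ and iterating proves the first bound. For the second, take $j$ large enough to separate the sample points and apply the same reasoning to (7). ∎

*Proof of Theorem 3, Part 1.* Let $\bar\beta\ge\beta_-$ bound the magnitude of the subgradients of $\phi$ on $[-1,\infty)$. Then $\hat f_n(X_i)\le1$ implies $s_i\ge-\bar\beta$. Lemma 3 with $t=1$, and its mirror image, give
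$$F(A)\le1\ \Rightarrow\ S(A)\ge-\bar\beta N(A),\qquad F(A)\ge-1\ \Rightarrow\ S(A)\le\bar\beta N(A).\tag{8}$$
It follows that the clipped value $[F]_1$ changes by at most $\gamma w_A\bar\beta N(A)$ between a cell $A$ and its parent.

*Choice of scales.* Let $J=\lfloor\log_2n\rfloor$. By hypothesis, the ratio of consecutive tails tends to 1. We can therefore let $m=m_n\to\infty$ so slowly that the levels $j=J-m$ and $l=J+m$ satisfy
$$j\to\infty,\qquad4^mv_j\to0,\qquad4^m(v_j-v_l)/v_l\to0.$$
Put $\mu=\gamma v_l$, so that $\mu\to0$ and $\mu/\mu_n\to1$. Call $Q\in\mathcal Q_j$ *crowded* if $N(Q)>4^m$. If $Q$ is not crowded, $A\subseteq Q$ has level $l$, and $x\in Q$, then uniformly
$$\big|[F(A)]_1-[F(Q)]_1\big|=o(\mu),\qquad\big|[\hat f_n(x)]_1-[F(Q)]_1\big|=o(1).\tag{9}$$

Call $x$ *regular* if $Q_j(x)$ is not crowded and $Q_l(x)$ contains no sample point other than, possibly, $x$ itself. For almost every $x$, we have $2^rP_X(Q_r(x))\to p(x)$ as $r\to\infty$. Hence $nP_X(Q_j(x))=O(2^m)$ and $nP_X(Q_l(x))=O(2^{-m})$. By Markov's inequality and dominated convergence, each of $X_1$ and $X$ is regular with probability tending to 1.

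*The coefficient of a regular point.* Let $I_1=[\beta_+,\beta_-]$ and $I_{-1}=-I_1$. For $u\in\mathbb R$, let $r_y(u)$ be the point of $I_y$ nearest to $-u$. Fix $u$ and $\epsilon>0$. By convexity and the one-sided continuity of one-sided derivatives, there is a $\delta>0$ such that
$$\hat f_n(X_i)<0\ \Rightarrow\ s_i\ge\max I_{Y_i},\qquad\hat f_n(X_i)\le\delta\ \Rightarrow\ s_i\ge\min I_{Y_i}-\epsilon.\tag{10}$$
Let $W$ be the union of the cells $Q\in\mathcal Q_j$ with $F(Q)\le u\mu$. We claim that, for large $n$, every regular $X_i\in W$ satisfies
$$s_i\ge r_{Y_i}(u)-\epsilon.$$

Suppose not, and write $r=r_{Y_i}(u)$. By (7) and (9),
$$\hat f_n(X_i)\le\mu(u+\epsilon+s_i)<\mu(u+r).$$
If $u+r\le0$, then the first implication in (10) gives $s_i\ge r$. If $u+r>0$, then $r=\min I_{Y_i}$, and the second implication gives $s_i\ge r-\epsilon$, because $\mu\to0$. Either conclusion is a contradiction.

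An irregular point in an uncrowded cell of $W$ has $\hat f_n(X_i)\le1$ by (9), and so $s_i\ge-\bar\beta$. A crowded cell of $W$ is covered by (8). Thus every level-$j$ cell $Q\subseteq W$ satisfies
$$S(Q)\ge\sum_{X_i\in Q}\Big(r_{Y_i}(u)-\epsilon-2\bar\beta\,\mathbb 1[X_i\text{ is irregular}]\Big).\tag{11}$$

*Summation over cells.* Define $\Gamma(x,u)=\eta(x)r_1(u)+(1-\eta(x))r_{-1}(u)$. The random variable
$$\sum_{Q\in\mathcal Q_j}\Big|\sum_{X_i\in Q}r_{Y_i}(u)-n\int_Q\Gamma(x,u)\,dP_X\Big|$$
has mean at most $\beta_-\sum_Q\sqrt{nP_X(Q)}\le\beta_-\sqrt{n2^j}=o(n)$.

Let $U$ be a fixed finite union of disjoint cells. By Lemma 3 and (5), the sum of $S(Q)$ over the level-$j$ cells in $U\cap W$ is at most $o(n)$. Together with (11), this yields
$$\int_{U\cap W}\Gamma(x,u)\,dP_X\le\epsilon+o_P(1).$$
Here $\epsilon$ is arbitrary, and $U$ can approximate $\{\Gamma(\cdot,u)>0\}$ in $P_X$-measure. Therefore $P_X(W\cap\{\Gamma(\cdot,u)>0\})=o_P(1)$.

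A regular point $x\notin W$ outside the sample has $\hat f_n(x)=F(Q_l(x))\ge u\mu-o(\mu)$, by (9). We conclude that, for all $u$ and all $\epsilon>0$,
$$P_X\{\Gamma(\cdot,u)>0,\ \hat f_n\le(u-\epsilon)\mu\}=o_P(1),\qquad P_X\{\Gamma(\cdot,u)<0,\ \hat f_n\ge(u+\epsilon)\mu\}=o_P(1).\tag{12}$$
The second statement is the mirror image of the first.

For $|u|\le\beta_+$ we have $\Gamma=\beta_+\theta$. Taking $u=\pm\beta_+$ in (12) shows that $\operatorname{sign}\hat f_n\to\operatorname{sign}\theta$ in measure on $\{\theta\ne0\}$, and consistency follows from (2). Finally, $\Gamma$ is nonincreasing in $u$ and equals $\eta\beta_+-(1-\eta)u$ on $[\beta_+,\beta_-]$. When $0<\theta<\tau$, its unique zero is $\beta_+(1+\theta)/(1-\theta)$, which lies inside that interval. Applying (12) on a fine grid of values of $u$, and using symmetry, gives the stated limit. ∎

*Proof of Theorem 3, Part 2.* By symmetry, assume that $Z_+=\{0<\theta<\tau\}$ has positive probability. We show that a bounded number of negative labels can reverse the prediction on an entire cell.

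*Many negative points are fitted.* Call observation $i$ *fitted* if $Y_i=-1$ and $\hat f_n(X_i)\le0$. For a fixed cell $A$, Lemma 3 implies that
$$\sum_{X_i\in A}s_i\,\mathbb 1[\hat f_n(X_i)>0]\ge-|S(A)|=-o(n).$$
A positive label contributes at most $\beta_+$ to this sum, and an unfitted negative label contributes at most $-\beta_-$. The mean proportion of observations that are fitted and lie in $A$ is therefore at least $(b/\beta_-)\int_A(\tau-\theta)\,dP_X-o(1)$. Approximating $Z_+$ by finite unions of cells gives
$$\liminf_n\Pr(X_1\in Z_+,\text{ observation 1 is fitted})\ge\kappa:=\frac b{\beta_-}\int_{Z_+}(\tau-\theta)\,dP_X>0.\tag{13}$$
This bound uses only the fact that the regularization parameter tends to 0.

Choose $c>0$ such that $w_j\ge cv_j$ for infinitely many $j$, and let $j\to\infty$ through these values. Fix an integer $M>2\beta_-(1+1/c)/\beta_+$ and a $\delta>0$ with $\int\min\{1,\delta p\}\,dP_X<\kappa/2$. Put $n=\lfloor\delta2^j\rfloor$, and let $D$ consist of the first $n-M$ observations. Every fit considered below minimizes the sum of its losses plus $n\lambda_n\|f\|^2$, so all of them share the same $\gamma$.

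Call $Q\in\mathcal Q_j$ *soft* if it contains no point of $D$ and a single negative observation in $Q$ would be fitted when added to $D$. The position of that observation within $Q$ does not affect the Gram matrix, so softness depends only on $D$. Apply (13) to samples of size $n-M+1$, and subtract the probability that the new point shares its cell with a point of $D$. By the choice of $\delta$,
$$\liminf_j\int_{Z_+}\Pr(Q_j(x)\text{ is soft})\,dP_X\ge\kappa/2.\tag{14}$$

*Reversing a soft cell.* We claim that, for large $j$, adding any $M$ negative observations in a soft cell $Q$ makes the fit negative throughout $Q$. Use one prime for the fit with one added point, two primes for the fit with $M$ added points, and $\Delta$ for the second minus the first. Softness and (7) give $S'(Q)\ge-\beta_-$ and $F'(Q)\le\gamma v_j\beta_-$. Expanding by (4) and (6),
$$\sum_{i\in D}\Delta s_i\,\Delta f(X_i)+\Delta S(Q)\,\Delta F(Q)=\gamma\sum_Aw_A(\Delta S(A))^2,$$
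where $A$ ranges over the cells that are not strictly contained in $Q$. Each term $\Delta s_i\Delta f(X_i)$ is nonpositive, by convexity. Hence $\Delta S(Q)\Delta F(Q)\ge\gamma w_j(\Delta S(Q))^2$.

Write $T=-S''(Q)\ge0$. If $T>\beta_-$, then the last inequality gives
$$F''(Q)\le\gamma v_j\beta_--\gamma w_j(T-\beta_-).$$
Moreover, because all labels in $Q$ are negative,
$$F''(Q)-\gamma v_jT\le f''\le F''(Q)\qquad\text{on }Q.$$
Suppose that $F''(Q)\ge0$. The first display forces $T\le\beta_-(1+1/c)$. By the second, each added point then has margin at most $\gamma v_jT=o(1)$, so its coefficient satisfies $\beta_i\ge\beta_+/2$ for large $j$. This gives $T\ge M\beta_+/2$, contrary to the choice of $M$. Thus $f''\le F''(Q)<0$ on $Q$, as claimed.

*Counting.* For a given $Q$, the events that it contains exactly a specified set of $M$ observations are disjoint. By exchangeability, the mean excess risk of $\hat f_n$ is at least
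$$\sum_{Q\in\mathcal Q_j}\binom nMP(X\in Q,Y=-1)^M\Pr(Q\text{ is soft})\int_Q\theta_+\,dP_X.$$
This sum has the form $\int\rho_j(x)\Pr(Q_j(x)\text{ is soft})\,dP_X$, where $\rho_j\ge0$ converges almost everywhere to $\theta_+(\delta p(1-\eta))^M/M!$. The limit is positive almost everywhere on $Z_+$. By (14) and Egorov's theorem, the mean excess risk stays bounded away from 0 along these sample sizes. Because risks are bounded, convergence in probability fails. ∎

### 4.1 Examples

*Example 4.* The weights $w_j=(j+1)^{-2}$ satisfy the condition of part 1. Geometric weights, which correspond to a Hölder modulus of continuity, fall under part 2, however small the exponent.

*Example 5.* Take the first loss of Example 1 and $\lambda_n=n^{-1/3}$. Let $\theta=1/6$ on a set of probability .9, and let $\theta=-1/2$ elsewhere. The population minimizer, which vanishes on the first set, has excess risk .15. A fixed Gaussian kernel predicts $+1$ on three quarters of that set in the limit, and its excess risk tends to .0375. With the kernel (6) and $w_j=(j+1)^{-2}$, the excess risk tends to 0.

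## 5. CONCLUSIONS

Calibration makes the limiting risk independent of how the surrogate is minimized. Without it, the function space decides the outcome. In the dead zone, the optimality conditions require a positive proportion of the fitted values to reach or cross the corner. An analytic function can do this only by crossing on a set of the same measure, which yields the limit (1). A sufficiently rough function can reach the corner at the sample points alone and keep the Bayes sign on almost all of the remaining space.

Some condition on the marginal is needed, because on a one-point space in the dead zone every kernel eventually returns $\hat f_n=0$. Several cases remain open. Theorem 1 does not cover distributions that lie entirely in the dead zone. The kernels of Theorem 3 are discontinuous across cell boundaries, and we have not determined the limit for Euclidean kernels of finite smoothness, such as the Matérn family. We have also not studied rates of convergence.

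## APPENDIX: PROOFS

We use two classical facts about analytic functions.

**Lemma A.1.** There is a constant $C=C(\Omega,d)$ with the following properties. Let $a,L\ge1$, and let $f$ be holomorphic on $\Omega^d$, real on $\mathcal X$, and bounded by $e^L$.

1. Some real polynomial of degree at most $CaL$ in each variable is within $e^{-aL}$ of $f$ on $\mathcal X$.
2. If $\max_{\mathcal X}|f|\ge e^{-L}$, then $\{x\in\mathcal X:|f(x)|\le e^{-aL}\}$ has Lebesgue measure at most $C/a$.

*Proof.* The set $\Omega$ contains a Bernstein ellipse for $[0,1]$ with some parameter $\rho>1$. By Cauchy's estimate, the tensor Chebyshev coefficient of $f$ with multi-index $\nu$ has magnitude at most $2^de^L\rho^{-|\nu|_1}$. Truncating the expansion proves part 1.

For part 2, we first show that every nonnegative superharmonic $u$ on $\Omega$ satisfies
$$\int_0^1u(x)\,dx\le C_0\inf_{[0,1]}u.\tag{A.1}$$
By the Riesz decomposition (Armitage and Gardiner 2001, chap. 4), $u$ is a nonnegative harmonic function plus a mixture of Green functions $G(\cdot,z)$. Let $\Omega'$ be a connected open neighborhood of $[0,1]$ with compact closure in $\Omega$. Harnack's inequality on $\Omega'$ gives (A.1) for the harmonic part and for $G(\cdot,z)$ with $z\notin\Omega'$. For $z\in\Omega'$, the function $G(\cdot,z)$ has uniformly bounded integral over $[0,1]$ and is uniformly bounded away from 0 there. This proves (A.1).

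Now $u=L-\log|f|$ is nonnegative, and in each variable it is superharmonic or identically infinite. Applying (A.1) one coordinate at a time gives $\int_{\mathcal X}u\le C_0^d\min_{\mathcal X}u\le2C_0^dL$. Markov's inequality completes the proof. ∎

### Proof of Lemma 1

After enlarging $L_n$, we may assume that $L_n\to\infty$ and that $|\hat f_n|\le e^{L_n}$ on $\Omega^d$. Fix $a\ge1$ and put $\delta_n=e^{-3aL_n}$. By Lemma A.1, part 1, $\hat f_n$ is uniformly within $\delta_n$ of some $q_n$ in a deterministic space $\mathcal P_n$ of polynomials of dimension $o(n)$.

The sets $\{(x,y):yq(x)>t\}$, with $q\in\mathcal P_n$ and $t\in\mathbb R$, have VC dimension at most $\dim\mathcal P_n+1$. The same holds with $\ge$ in place of $>$. Up to a sign and an additive constant, $h$ is a mixture of indicators of half-lines, with total mass $V=\sup h-\inf h$. The uniform law for VC classes (van der Vaart and Wellner 1996) therefore gives, for each fixed bounded $g$,
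$$\sup_{q\in\mathcal P_n,\,t\in\mathbb R}\big|(\hat{\mathbf E}-\mathbf E)[g(X,Y)h(Yq(X)+t)]\big|=o_P(1).\tag{A.2}$$

By monotonicity,
$$|h(Y\hat f_n)-h(Yq_n)|\le e_n:=|h(Yq_n+\delta_n)-h(Yq_n-\delta_n)|,$$
and (A.2) with $g=1$ gives $\hat{\mathbf E}e_n=\mathbf Ee_n+o_P(1)$. It thus suffices to show that $\mathbf Ee_n$ is small. If $h$ is continuous, then it is uniformly continuous, and $e_n\to0$ uniformly. In general,
$$\mathbf Ee_n\le2V\sup_tP_X\{|\hat f_n-t|\le2\delta_n\}.$$

Suppose that $\max\hat f_n-\min\hat f_n\ge c$ and that $n$ is large. If $|t|>2e^{L_n}$, then the set on the right is empty. Otherwise $\hat f_n-t$ is bounded by $e^{2L_n}$ on $\Omega^d$, and its magnitude is at least $c/2\ge e^{-2L_n}$ somewhere on $\mathcal X$. Because $2\delta_n\le e^{-2aL_n}$, part 2 of Lemma A.1 with $L=2L_n$ bounds the Lebesgue measure of the set by $C/a$. Since $P_X$ is absolutely continuous, taking $a$ large makes $\mathbf Ee_n$ as small as we wish, with probability tending to 1. ∎

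### Proof of Lemma 2

Let $\epsilon_B=\phi(B)-\inf\phi$, which tends to 0 as $B\to\infty$. For every $\alpha$,
$$\phi(\alpha)\ge\phi([\alpha]_B)+\big(\phi(\alpha)-\phi(-B)\big)_+-\epsilon_B.\tag{A.3}$$
Thus bounded functions, and hence continuous functions, come arbitrarily close to attaining $R_\phi^*$. Comparing $\hat f_n$ with the approximants in B.2 gives $\hat{\mathbf E}\phi(Y\hat f_n)\le R_\phi^*+o_P(1)$. Average (A.3) over the sample, and apply Lemma 1 to the continuous function $\phi([\cdot]_B)$. The result is
$$\big(R_\phi([\hat f_n]_B)-R_\phi^*\big)+\hat{\mathbf E}\big(\phi(Y\hat f_n)-\phi(-B)\big)_+\le\epsilon_B+o_P(1),\tag{A.4}$$
in which both terms on the left are nonnegative.

For part 1, let $G(x)=\inf_IC_{\eta(x)}-H(\eta(x))$. Clipping maps $I$ into itself when $B$ is large, so the first term of (A.4) is at least $\int G\,\mathbb 1[\hat f_n\in I]\,dP_X$. Because $B$ is arbitrary, this integral is $o_P(1)$, which implies the assertion.

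For part 2, first let $g$ be continuous. By B.1, $n^{-1}\sum_i\beta_i\le K(1+\phi(0))$. Hence (5) and B.2 give $n^{-1}\sum_i\beta_iY_ig(X_i)\to0$.

Choose $B$ with $2K\epsilon_B\le\epsilon$, and let $T\ge2K(1+\phi(-B))$. Write $\phi_i=\phi(Y_i\hat f_n(X_i))$. If $\beta_i>T$, then $\phi_i>1+2\phi(-B)$ by B.1, and so
$$\beta_i\le K(1+\phi_i)\le2K(\phi_i-\phi(-B)).$$
By (A.4), replacing each $\beta_i$ by $\min\{\beta_i,T\}$ changes the average by at most $\epsilon+o_P(1)$.

The truncated coefficient lies between the values of $h_T$ and of its left-continuous version at $Y_i\hat f_n(X_i)$. These two monotone functions differ only on a countable set, so their population means agree whenever $\hat f_n$ is nonconstant. Lemma 1 shows that their sample means differ by $o_P(1)$. A further application of Lemma 1 gives
$$\frac1n\sum_{i=1}^n\min\{\beta_i,T\}\,Y_ig(X_i)=\mathbf E\big[Yg(X)h_T(Y\hat f_n(X))\big]+o_P(1).$$
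This proves part 2 for continuous $g$. Because $h_T\le T$ and the choice of $T$ does not depend on $g$, approximation in $L_1(P_X)$ extends it to measurable $g$. ∎
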